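# Random Sign Projections of Flat Vectors: Asymptotically Exact Distortion and the Range of Lean Walsh Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+o(1)$, the distortion $\varepsilon$ that a matrix with unit columns and random column signs causes to a unit vector $x$ at failure probability $1/n$. The matrix is arbitrary. We assume only that $n\to\infty$ and that $\|x\|_\infty^2\ln n=o(\varepsilon)$, and the formula fails if this $o(\varepsilon)$ is replaced by any fixed multiple of $\varepsilon$. The answer is a maximum over the ways of dividing an entropy budget $\ln n$ between biasing the signs and correlating them. The same formula gives the $1/n$ tail quantile of the absolute value of any centered quadratic form in random signs in which every $\ln n$ variables carry a vanishing share of the variance. At this generality, earlier estimates were accurate only up to constant factors. For Lean Walsh transforms with a fixed seed of coherence $\rho<1$ and $1\ll\varepsilon^{-1}\ln n\le d^{o(1)}$, we also find the logarithmic asymptotics of the largest admissible bound on $\|x\|_\infty$. It is governed by $\rho$.

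## 1 Introduction

Many fast random projections have the form $AD_s$, where $A$ is a fixed matrix with $d$ unit columns and $D_s$ is a diagonal matrix of independent random signs. Liberty, Ailon and Singer [1] observed that every such $A$ is a random projection for some vectors. Put $\|x\|_A=\|AD_x\|_{2\to2}$, where $D_x$ has $x$ on its diagonal. Their good set $\chi(A,\varepsilon,n)$ consists of the unit vectors with $\|x\|_A\le k^{-1/2}$, where $k=\Theta(\varepsilon^{-2}\log n)$. Each of these keeps its length, up to distortion $\varepsilon$, with probability $1-1/n$. For their Lean Walsh matrices, which are applied in $O(d)$ operations, $\chi$ contains the unit vectors with $\|x\|_\infty\le k^{-1/2}d^{-\delta}$, where $\delta>0$ depends on the seed.

Membership in $\chi$ is only a sufficient condition. This raises a question: given $A$, exactly which vectors does $AD_s$ preserve?

The error $\|AD_sx\|_2^2-1$ is a quadratic form in the signs, and much is known about such forms. The Hanson–Wright inequality [2] bounds their tails from above. Its constants were improved in [3] and made optimal in [4], but on a particular form it can be off by an unbounded factor. Latała [5] gave estimates that are correct for every form, up to universal constants. Exact asymptotics are available in two opposite situations. Moderate deviation theorems such as [6] cover a range in which the tail is normal. Nonlinear large deviation theory [7, 8, 9] covers functions of low complexity, for which a deviation is explained by biasing the signs independently. A typical projection is in neither situation, since its error has a chi-square tail.

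In Section 2 we state one formula that covers these behaviors and the transitions between them. Its upper bound, proved in Section 3, holds for every quadratic form. The matching lower bound is proved in Section 4. In Section 5 we apply the formula to Lean Walsh matrices. For $k=d^{o(1)}$ the factor $d^{-\delta}$ can be replaced by a much milder one, although some dependence on $d$ remains necessary.

| | Applies to | Estimate of the distortion |
|---|---|---|
| Liberty, Ailon, Singer [1] | any $A$, $x\in\chi$ | upper bound |
| Hanson–Wright [2, 3, 4] | any $A$, any $x$ | upper bound |
| Latała [5] | any $A$, any $x$ | up to constant factors |
| Moderate deviations [6] | normal range | asymptotically exact |
| Mean field theory [7, 8, 9] | low complexity forms | asymptotically exact |
| This work | any $A$, $\lVert x\rVert_\infty^2\ln n=o(\varepsilon)$, $n\to\infty$ | asymptotically exact |

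Table 1: Estimates of the distortion of $AD_s$ on a unit vector $x$ at failure probability $1/n$.

## 2 Norm concentration and the exact good set

Throughout, $s$ is uniform on $\{-1,1\}^d$, $A$ is a real or complex matrix with $d$ unit columns, and $x\in\mathbb R^d$ is a unit vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant that may change from line to line.

**Definition 2.1.** The *distortion* $\varepsilon^*(A,x,n)$ is the least $\varepsilon\ge0$ for which
$$\Pr\big[\,\big|\|AD_sx\|^2-1\big|>\varepsilon\,\big]\le 1/n .$$
The *exact good set* is $\chi^*(A,\varepsilon,n)=\{x:\varepsilon^*(A,x,n)\le\varepsilon\}$.

We have $\|AD_sx\|^2-1=s^TBs$, where
$$Q=\operatorname{Re}(D_xA^*AD_x)\succeq0,\qquad B=Q-D_x^2. \tag{1}$$
The matrix $B$ is real and symmetric with zero diagonal. For any matrix with these properties, and $L>0$, put
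$$q(L)=\min\{u\ge0:\Pr[|s^TBs|>u]\le e^{-L}\}.$$
Thus $\varepsilon^*=q(\ln n)$.

Giving one sign the mean $t$ costs relative entropy
$$h(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}.$$
We will use that $t^2/2\le h(t)\le t^2\ln2$ and $h''(t)=1/(1-t^2)$.

**Definition 2.2.** A *state* is a pair $(m,\Sigma)$, with $m\in[-1,1]^d$ and $\Sigma$ a positive definite $d\times d$ matrix. Its *cost* is
$$\operatorname{cost}(m,\Sigma)=\sum_jh(m_j)+\tfrac12\big(\operatorname{tr}\Sigma-d-\ln\det\Sigma\big).$$
For $K\ge3$ we set
$$V_K(L)=\max\Big\{\big|m^TBm+\operatorname{tr}(B\Sigma)\big|\ :\ \operatorname{cost}(m,\Sigma)\le L,\ \ \Sigma\preceq KI\Big\}.$$

A mean is charged at the rate for signs, and a covariance at the rate for Gaussians. By Hadamard's inequality, $\Sigma$ may be taken diagonal in an eigenbasis of $B$, so its contribution depends only on the eigenvalues of $B$. The cap $K$ sets the accuracy.

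**Theorem 2.1.** *Let $K\ge3$ and $\ln n\ge CK^{15}$. For every $A$ and $x$, with $B$ as in (1),*
$$\Big(1-\frac2K\Big)V_K(\ln n)-CK^{19}\|x\|_\infty^2\ln n\ \le\ \varepsilon^*(A,x,n)\ \le\ \Big(1+\frac4K\Big)V_K(\ln n).$$

To read off the good set, suppose that $\|x\|_\infty^2\ln n\le\eta\varepsilon$, and take $K=\min(\ln n,1/\eta)^{1/20}$. For large $n$ and small $\eta$, the theorem gives
$$V_K(\ln n)\le(1-C/K)\varepsilon\quad\Longrightarrow\quad x\in\chi^*(A,\varepsilon,n)\quad\Longrightarrow\quad V_K(\ln n)\le(1+C/K)\varepsilon .$$
Since $\|x\|_\infty\le\|x\|_A$, vectors in $\chi$ have $\|x\|_\infty^2\ln n=O(\varepsilon^2)$. For small $\varepsilon$, our assumption is therefore much weaker than membership in $\chi$.

We deduce Theorem 2.1 from a statement about all quadratic forms. Let $\beta_L^2$ be the sum of the $\lfloor L\rfloor$ largest squared row norms of $B$, or of all of them if $L>d$.

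**Theorem 2.2.** *Let $B$ be real and symmetric with zero diagonal, let $K\ge3$, and let $L\ge CK^{15}$. Then*
$$\Big(1-\frac1K\Big)V_K(L)-CK^4\sqrt L\,\beta_L\ \le\ q(L)\ \le\ \Big(1+\frac4K\Big)V_K(L).$$

By (6) below, $\sqrt L\beta_L=o(V_K(L))$ whenever $\beta_L=o(\|B\|_F)$. This holds, for example, for the signed adjacency matrix of any regular graph on $d$ vertices, of any positive degree, throughout the range $1\ll L\ll d$.

**The cap is needed.** Let $A$ be a single row of ones, let $x$ be constant, and let $\ln n=10d$. Then $\varepsilon^*=d-1$. Without the cap, the maximum in Definition 2.2 would be at least $(20-o(1))d$.

**The flatness condition is sharp.** Let $A=I_{d/2}\otimes(1\ \ 1)$, let $x$ be constant, and let $\ln n=h(t)d/2$ for a fixed $t\in(0,1)$. The error is an average of $d/2$ independent signs, so $\varepsilon^*\to t$ by Cramér's theorem. Now put $u=\sqrt{2h(t)}>t$. The state with $m=0$ and diagonal blocks $\left(\begin{smallmatrix}1&u\\u&1+u^2\end{smallmatrix}\right)$ has cost $\ln n$, so $V_K(\ln n)\ge u$ for all $K\ge4$. The formula thus fails, although $\|x\|_\infty^2\ln n=h(t)/2$ is an arbitrarily small multiple of $t$ when $t$ is small.

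We will repeatedly use the scaling rule
$$V_K(L)\le V_K(L')\le (L'/L)\,V_K(L)\qquad(L'\ge L). \tag{2}$$
To see it, replace $(m,\Sigma)$ by $(\sqrt\theta\,m,\ I+\theta(\Sigma-I))$ with $\theta=L/L'$. This multiplies the objective by $\theta$ and the cost by at most $\theta$.

## 3 An upper bound on the distortion

We show that every event of probability $e^{-L}$ is represented by a state of cost about $L$. For a measure $\mu$ on the cube, let $H(\mu)$ be its relative entropy with respect to the uniform measure. If $\mu$ has mean $m$ and $a_j=\mathbb E_\mu[s_j\mid s_1,\dots,s_{j-1}]$, then the chain rule and $h''\ge1$ give
$$H(\mu)=\sum_j\mathbb E_\mu h(a_j)\ \ge\ \sum_jh(m_j)+\tfrac12\sum_j\operatorname{Var}_\mu(a_j). \tag{3}$$

The first step removes large correlations. The idea of doing so by linear tilts, at a small price in entropy, is due to Eldan [10]. Here a single tilt suffices.

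**Lemma 3.1.** *Let $E$ be an event of probability at least $e^{-L}$, and let $K'>1$. Some probability measure $\mu$ supported on $E$ has covariance at most $K'I$ and satisfies $H(\mu)\le LK'/(K'-1)$.*

*Proof.* Put $\Lambda(y)=\ln\mathbb E[1_Ee^{\langle y,s\rangle}]$. Choose $y\in\mathbb R^d$ maximizing $\Lambda(y)-K'\|y\|^2/2$, and let $\mu$ have density $1_Ee^{\langle y,s\rangle-\Lambda(y)}$. Its mean is $m=\nabla\Lambda(y)=K'y$, and its covariance is $\nabla^2\Lambda(y)\preceq K'I$.

Comparison with $y=0$ gives $\Lambda(y)\ge-L+K'\|y\|^2/2$. Therefore
$$H(\mu)=\langle y,m\rangle-\Lambda(y)\le L+\frac{\|m\|^2}{2K'}\le L+\frac{H(\mu)}{K'},$$
where the last step uses (3). ∎

The second step replaces the signs by Gaussians with the same correlations and slightly larger variances. It is related to the log-determinant bound of Wainwright and Jordan [11] and to the coordinatewise Gaussian comparison in [4].

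**Lemma 3.2.** *Let $\mu$ have mean $m$ and covariance $\Gamma$. There is a state $(m,\Sigma)$ of cost at most $H(\mu)$ such that $\Sigma$ agrees with $\Gamma$ off the diagonal and $\Sigma\preceq\Gamma+I$.*

*Proof.* Let $g_j=(\Gamma_{ij})_{i<j}$, and let $\Sigma_{<j}$ be the leading block of order $j-1$. Choose the diagonal of $\Sigma$ successively by $\Sigma_{11}=1$ and
$$\Sigma_{jj}=1+g_j^T\Sigma_{<j}^{-1}g_j .$$
Every successive Schur complement equals $1$, so $\Sigma\succ0$ and $\det\Sigma=1$. Also $\Sigma_{jj}\ge1\ge\Gamma_{jj}$, so $\Sigma\succeq\Gamma$. Consequently
$$\begin{aligned}\Sigma_{jj}-1&=\max_v\big(2v^Tg_j-v^T\Sigma_{<j}v\big)\\&\le\max_v\big(2\operatorname{Cov}_\mu(v^Ts_{<j},a_j)-\operatorname{Var}_\mu(v^Ts_{<j})\big)\le\operatorname{Var}_\mu(a_j).\end{aligned}$$
The bound on the cost now follows from (3). Since $\operatorname{Var}_\mu(a_j)\le\Gamma_{jj}$, the diagonal matrix $\Sigma-\Gamma$ has entries at most $1$. ∎

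By the definition of $q(L)$, one of the two events $\{\pm s^TBs\ge q(L)\}$ has probability at least $e^{-L}/2$. Apply Lemma 3.1 to it with $K'=K-1$, and then Lemma 3.2. Because $B$ has zero diagonal, $\mathbb E_\mu s^TBs=m^TBm+\operatorname{tr}(B\Sigma)$. We obtain, for all $L>0$ and $K\ge3$,
$$q(L)\le V_K\Big(\frac{K-1}{K-2}\,(L+\ln2)\Big). \tag{4}$$
Together with (2), this proves the upper bounds in Theorems 2.1 and 2.2.

We record two consequences. Fix $L\ge2$ and write $V=V_K(L)$. For a sign vector $u$, put
$$R(u)=-\ln\Pr\big[\,|s^TBs|\ge|u^TBu|\,\big].$$
Then $\Pr[R(s)\ge t]\le e^{-t}$, and $|u^TBu|\le q(L')$ whenever $L'>R(u)$. Taking $L'=\max(R(u),L)+1$ in (4) and using (2), we get
$$|u^TBu|\le 6V\max(R(u),L)/L. \tag{5}$$
In particular, $(\mathbb E|s^TBs|^L)^{1/L}\le12V$.

One part of Latała's moment estimate [5] states that
$$\sqrt L\,\big(\|B\|_F^2-\beta_L^2\big)^{1/2}\le C\,(\mathbb E|s^TBs|^L)^{1/L}$$
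for every symmetric $B$ with zero diagonal and every $L\ge2$. Hence
$$\sqrt L\,\|B\|_F\le\sqrt L\,\beta_L+CV. \tag{6}$$

## 4 A matching lower bound

We now realize a state by actual signs. Fix $L\ge2$ and $0<\delta\le1/100$, and let $(m,\Sigma)$ attain $V=V_K(L)$. Replacing $B$ by $-B$ if necessary, assume that $m^TBm+\operatorname{tr}(B\Sigma)=V$.

Write $\Sigma=TT^T$, where $T$ is lower triangular with positive diagonal, and let $N$ be the strictly lower triangular part of $T$. Since $t^2-1-2\ln t\ge(t-1)^2$, we have
$$\sum_jh(m_j)+\tfrac12\|T-I\|_F^2\le L,\qquad\|N\|\le2\sqrt K,\qquad\|\Sigma-I\|_F\le3\sqrt{KL}. \tag{7}$$
The last two bounds use $\|T\|\le\sqrt K$ and $\Sigma-I=(T-I)T^T+(T-I)^T$.

Call $j$ *heavy* if $m_j^2+\|(T-I)_j\|^2>\delta^2$, where the subscript denotes a row, and *light* otherwise. By (7), at most $2L/\delta^2$ coordinates are heavy.

Let $\omega$ be a uniform sign vector and put $z=N\omega$. For light $j$, let $\bar z_j$ be $z_j$ clipped to $[-\sqrt\delta,\sqrt\delta]$, and set
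$$e_j=z_j-\bar z_j,\qquad a_j=m_j+\bar z_j .$$
Then $|a_j|\le2\sqrt\delta$. For heavy $j$, set $e_j=0$ and $a_j=m_j$. Given $\omega$, draw independent signs $\xi_j$ with
$$\mathbb E[\xi_j\mid\omega]=\begin{cases}a_j+(1-2\sqrt\delta)\,\omega_j,&j\text{ light},\\ a_j,&j\text{ heavy}.\end{cases}$$
By symmetry, $\mathbb Ee=0$ and $\mathbb E\xi=m$.

**Fact 4.1.** $\mathbb E\|e\|^2\le\delta L$ *and* $\|\mathbb Eee^T\|\le32K$.

*Proof.* For light $j$ we have $|e_j|\le z_j^2/(4\sqrt\delta)$ and $\mathbb Ez_j^4\le3\|N_j\|^4\le3\delta^2\|N_j\|^2$. Summing and using $\|N\|_F^2\le2L$ gives the first claim.

For a unit vector $v$, write $\langle v,e\rangle=F_+(\omega)-F_-(\omega)$, where
$$F_\pm(\omega)=\sum_{j\text{ light}}|v_j|\big(\pm\operatorname{sgn}(v_j)\,z_j-\sqrt\delta\big)_+ .$$
Both functions are convex and $\|N\|$-Lipschitz. Flipping $\omega_i$ decreases a convex function by at most twice the modulus of the $i$th coordinate of a subgradient. The Efron–Stein inequality therefore gives $\operatorname{Var}F_\pm\le2\|N\|^2$. Hence $\operatorname{Var}\langle v,e\rangle\le8\|N\|^2\le32K$. ∎

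We first check that $\xi$ produces the intended value.

**Lemma 4.1.** $\ \mathbb E\,\xi^TB\xi\ \ge\ V-C\sqrt{K\delta L}\,\|B\|_F-C\delta^{-1}\sqrt{KL}\,\beta_L$.

*Proof.* Since $\mathbb E\xi=m$,
$$\mathbb E\,\xi^TB\xi-V=\sum_{i\ne j}B_{ij}\big(\operatorname{Cov}(\xi_i,\xi_j)-\Sigma_{ij}\big).$$
If $i$ or $j$ is heavy, the covariance is zero. The heavy rows of $B$ have total squared norm at most $C\beta_L^2/\delta^2$. By Cauchy–Schwarz and (7), these pairs contribute at most $C\delta^{-1}\sqrt{KL}\,\beta_L$ in absolute value.

For distinct light $i,j$, the covariance equals $\mathbb Ey_iy_j$, where
$$y=U\omega-e,\qquad U=(1-2\sqrt\delta)I+N .$$
With $F=\mathbb E\,\omega e^T$, we have
$$\mathbb Eyy^T=UU^T-UF-F^TU^T+\mathbb Eee^T.$$
Bessel's inequality gives $\|F\|_F^2\le\mathbb E\|e\|^2\le\delta L$. Moreover $\|U\|\le3\sqrt K$, and
$$\|\mathbb Eee^T\|_F^2\le\|\mathbb Eee^T\|\;\mathbb E\|e\|^2\le32K\delta L .$$
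Finally, for light $i<j$,
$$|(UU^T-\Sigma)_{ji}|=|N_{ji}|\,\big|1-2\sqrt\delta-T_{ii}\big|\le3\sqrt\delta\,|N_{ji}|.$$
Thus the light off-diagonal entries of $\mathbb Eyy^T-\Sigma$ have Frobenius norm at most $C\sqrt{K\delta L}$. Another application of Cauchy–Schwarz completes the proof. ∎

Next we check that uniform signs reach this value with probability roughly $e^{-L}$ or more.

**Lemma 4.2.** $\ \mathbb E\,\xi^TB\xi\ \le\ q\big((1+7\delta)L\big)+C\delta^{-2}\sqrt{K/L}\;V$.

*Proof.* Reveal the pairs $(\omega_j,\xi_j)$ in order. Since $N$ is strictly lower triangular, $a_j$ is determined by the past, and it is the conditional mean of $\xi_j$. Put
$$Z=\sum_j\ln(1+a_j\xi_j),$$
which is almost surely finite. For a fixed sign $u_j$, the conditional expectation of $1_{\{\xi_j=u_j\}}/(1+a_j\xi_j)$ is at most $1/2$. Hence, for every $f\ge0$,
$$\mathbb E\big[f(\xi)e^{-Z}\big]\le\mathbb Ef(s). \tag{8}$$

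We next bound $Z$ from above. The difference $Z-\sum_jh(a_j)$ is a sum of martingale differences, with conditional variances $(1-a_j^2)\operatorname{artanh}^2a_j\le a_j^2$. (The variance is zero if $|a_j|=1$.) Its total variance is at most $\|m\|^2+\|N\|_F^2\le2L$.

Let $v_j=h'(m_j)$ for light $j$ and $v_j=0$ for heavy $j$, so that $\|v\|\le2\|m\|$. Taylor's theorem gives
$$\sum_jh(a_j)\le\sum_jh(m_j)+\langle v,z-e\rangle+\frac{\|z\|^2}{2(1-4\delta)}.$$
By (7), the right side has mean at most $L/(1-4\delta)$. Its variance is at most $CKL$, by (7), Fact 4.1 and $\operatorname{Var}\|z\|^2\le2\|N^TN\|_F^2\le16KL$. Therefore
$$\mathbb E\Big(Z-\frac L{1-4\delta}\Big)_+\le C\sqrt{KL}. \tag{9}$$

Now apply (8) to $f=e^{(1-\delta)R}$, for which $\mathbb Ef(s)\le1/\delta$. Since $t_+\le e^t$, we get
$$\mathbb E\big((1-\delta)R(\xi)-Z\big)_+\le1/\delta .$$
Adding (9) yields
$$\mathbb E\big(R(\xi)-(1+6\delta)L\big)_+\le C\delta^{-1}\sqrt{KL}.$$

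On the event $R(\xi)<(1+7\delta)L$, we have $|\xi^TB\xi|\le q((1+7\delta)L)$. On its complement, (5) gives
$$|\xi^TB\xi|\le\frac{6V}L\,R(\xi)\le\frac{12V}{\delta L}\big(R(\xi)-(1+6\delta)L\big)_+ .$$
Taking expectations proves the lemma. ∎

*Proof of Theorem 2.2.* Only the lower bound remains. Lemmas 4.1 and 4.2, together with (6), give
$$q\big((1+7\delta)L\big)\ge\Big(1-C\sqrt{K\delta}-C\delta^{-2}\sqrt{K/L}\Big)V_K(L)-C\delta^{-1}\sqrt{KL}\,\beta_L .$$
Take $\delta$ to be a sufficiently small absolute multiple of $K^{-3}$. When $L$ exceeds a sufficiently large multiple of $K^{15}$, the coefficient of $V_K(L)$ is at least $1-2/(3K)$. Apply the resulting inequality with $L/(1+7\delta)$ in place of $L$. By (2), this loses a further factor no smaller than $1-7\delta\ge1-1/(3K)$. ∎

### 4.1 Controlling $\beta_L$ for projections

When $B$ comes from a projection, positivity of $Q$ lets us bound $\beta_L$ in terms of $\|x\|_\infty$ and $V$.

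**Lemma 4.3.** *Let $B$ be as in (1), let $L\ge2$, and suppose that $w=L\|x\|_\infty^2$ is at most $V=V_K(L)$. Then $\sqrt L\,\beta_L\le Cw^{1/4}V^{3/4}$.*

*Proof.* Put $\nu=\|x\|_\infty$. Let $S$ index the rows that define $\beta_L$, and let $P_S$ be the coordinate projection onto $S$. The matrix $W=Q^{1/2}P_SQ^{1/2}\succeq0$ has the same nonzero eigenvalues as the principal submatrix $Q_{SS}$. Hence
$$\beta_L^2\le\operatorname{tr}(WQ)=\operatorname{tr}(WB)+\operatorname{tr}(WD_x^2)\le\|Q_{SS}\|_F\|B\|_F+L\nu^4. \tag{10}$$

We bound $\|Q_{SS}\|_F$ by Gaussian rounding, as in Nesterov [12]. Raise the diagonal of $Q_{SS}/\nu^2$ to $1$, obtaining a correlation matrix $Y$. Let $u$ be the sign pattern of a centered Gaussian vector with covariance $Y$. With $\arcsin$ applied entrywise, the Schur product theorem gives
$$\mathbb Euu^T=\tfrac2\pi\arcsin Y\succeq\tfrac2\pi Y\succeq\tfrac2{\pi\nu^2}Q_{SS}.$$
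Extend $u$ by zero outside $S$. The state $(u,I)$ costs $|S|\ln2\le L$, so $u^TQu\le V+w$. Taking expectations, we find $L\|Q_{SS}\|_F^2\le\frac\pi2w(V+w)\le4wV$.

For $b=\sqrt L\,\beta_L$, inequalities (10) and (6) now give
$$b^2\le2\sqrt{wV}\,(b+CV)+w^2 .$$
Since $w\le V$, this implies the claim. ∎

*Proof of Theorem 2.1.* Take $L=\ln n$. If $w>V$, the lower bound is trivial. Otherwise, Lemma 4.3 and Young's inequality bound the additive term in Theorem 2.2 by
$$CK^4w^{1/4}V^{3/4}=C(V/K)^{3/4}(K^{19}w)^{1/4}\le V/K+CK^{19}w .\qquad∎$$

## 5 Lean Walsh transforms

Following [1], a seed is an $r\times c$ matrix, $r<c$, with orthogonal rows and entries of modulus $r^{-1/2}$. Its distinct columns have inner products of a common modulus $\rho$, the *coherence*, with $0<\rho\le(c-1)^{-1/2}$. The Lean Walsh matrix $A$ of order $\ell$ is the $\ell$th Kronecker power of the seed. It has $\tilde d=r^\ell$ rows and $d=c^\ell$ columns. In this section the seed is fixed and $\ell\to\infty$.

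### 5.1 Perfectly flat vectors

For these vectors the maximum in Definition 2.2 can be evaluated at all scales. Put $g(u)=\frac12(u-\ln(1+u))$. Then $\tilde d\,g$ is the chi-square rate function, which governs a Gaussian matrix with $\tilde d$ rows.

**Theorem 5.1.** *Let the seed be real, let $|x_j|=d^{-1/2}$ for all $j$, and let $L=\ln n\to\infty$ with $L\le d\ln2$.*

1. *If $L=o(d)$, then $\varepsilon^*=(1+o(1))\,\varepsilon_G$, where $\varepsilon_G>0$ solves $\tilde d\,g(\varepsilon_G)=L$.*
2. *If $L/\tilde d\to\infty$, then $\varepsilon^*=(1+o(1))\,t^2d/\tilde d$, where $t>0$ solves $d\,h(t)=L$.*

*Proof.* We may assume that $x$ is constant. Then $B=P/\tilde d-I/d$, where $P$ projects onto the row space of $A$. The quantity $L\|x\|_\infty^2=L/d$ is negligible compared with both claimed values, since each is at least $L/\tilde d$. By Theorem 2.1, it suffices to evaluate $V_K(L)$ for every large fixed $K$.

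For part 2, convexity of $u\mapsto h(\sqrt u)$ shows that every feasible state has $\|m\|^2\le dt^2$. It also has $|\operatorname{tr}(B\Sigma)|\le K$. Thus $V_K(L)\le t^2d/\tilde d+K$. Conversely, take $\Sigma=I$ and let $m$ be $t$ times the sign pattern of a row of $A$. This state attains $t^2(d/\tilde d-1)$.

For part 1, passing to subsequences, we may assume that $L/\tilde d$ either tends to infinity or is bounded. In the first case part 2 applies, and both claimed values are $(2+o(1))L/\tilde d$. In the second case the state $(0,I+\varepsilon_GP)$ is feasible for large $K$ and attains $(1-\tilde d/d)\varepsilon_G$.

It remains to bound $V_K(L)$ from above in the second case. For a feasible state, let $1+u$ and $1+v$ be the normalized traces of $\Sigma+mm^T$ on the row space and on its orthogonal complement. The objective equals $(1-\tilde d/d)|u-v|$. Using $h(m_j)\ge m_j^2/2$, $\det\Sigma\le\det(\Sigma+mm^T)$, Hadamard's inequality and concavity of the logarithm, we get
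$$\tilde d\,g(u)+(d-\tilde d)\,g(v)\le L .$$
Now $g(-y)\ge g(y)$ for $0\le y<1$, and $g(y)/y^2$ is decreasing. It follows that $|u|\le\varepsilon_G$ and $|v|\le(\tilde d/(d-\tilde d))^{1/2}\varepsilon_G=o(\varepsilon_G)$. ∎

### 5.2 The $\ell_\infty$ radius of the exact good set

Let $\nu^*$ be the supremum of the numbers $\nu$ such that $\chi^*(A,\varepsilon,n)$ contains every unit vector with $\|x\|_\infty\le\nu$. The coherence appears in the definition of a seed, but not in the bounds of [1]. It turns out to determine $\nu^*$.

**Theorem 5.2.** *Fix a real or complex seed with $\rho<1$. Let $0<\varepsilon\le1$, let $n$ exceed a suitable absolute constant, and put $\kappa=\varepsilon^{-1}\ln n$. If $\kappa\to\infty$ and $\kappa=d^{o(1)}$, then*
$$\nu^*=\Big(\frac{\ln\kappa}{\ln d}\Big)^{(1+o(1))\frac{\ln\kappa}{4\ln(1/\rho)}} .$$

In particular $\nu^*=d^{-o(1)}$ in this range, yet no fixed negative power of $k$ is a sufficient bound on $\|x\|_\infty$. For sufficiency we follow the suggestion in [1] to compute an operator norm on the seed and tensorize it. We apply this to the tensor squares of the columns.

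**Fact 5.1.** *Let $b_1,\dots,b_c$ be unit vectors with $|\langle b_i,b_j\rangle|\le\tau$ for $i\ne j$, where $0<\tau<1$. There is a constant $C_0=C_0(c,\tau)$ such that $\sum_i|\langle y,b_i\rangle|^p\le1+C_0\tau^p$ for all unit vectors $y$ and all $p\ge2$.*

*Proof.* Suppose that $|\langle y,b_1\rangle|=\sqrt{1-u^2}$ is the largest of the inner products, where $u\ge0$. Each of the others is at most $\tau+u$ in modulus. Each is also at most $\tau_1=\sqrt{(1+\tau)/2}<1$, because the Gram matrix of two of the $b_i$ has norm at most $1+\tau$.

The sum is therefore at most $1-u^2+c\tau_1^p$. If it exceeds $1$, then $u\le\sqrt c\,\tau_1^{p/2}$, so $pu$ is bounded. In that case the sum is at most $1+c\tau^pe^{pu/\tau}\le1+C_0\tau^p$. ∎

*Proof of Theorem 5.2.* Put $L=\ln n$ and
$$p=\frac{\ln(\ell/\ln\kappa)}{2\ln(1/\rho)}.$$
Then $p\to\infty$ and $\ell\rho^{2p}=\ln\kappa$. We must show that $\ln(1/\nu^*)=(\frac12+o(1))\,p\ln\kappa$. We use Theorem 2.1 with $K=4$.

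*Sufficiency.* Let $A^{(j)}$ be the $j$th column of $A$, and put $b_j=A^{(j)}\otimes\overline{A^{(j)}}$. Then
$$\|B\|_F\le\Big\|\sum_jx_j^2b_j\Big\|.$$
Up to the order of tensor factors, the $b_j$ are the columns of the $\ell$th Kronecker power of a matrix with $c$ unit columns and coherence $\rho^2$. The $2\to p$ norm is multiplicative under Kronecker products for $p\ge2$, by Minkowski's inequality. Fact 5.1 therefore gives, for every unit vector $y$,
$$\sum_j|\langle y,b_j\rangle|^p\le(1+C_0\rho^{2p})^\ell\le\kappa^{C_0}.$$
Since $\sum_jx_j^2=1$, Hölder's inequality gives
$$\sum_jx_j^2|\langle y,b_j\rangle|\le\Big(\sum_jx_j^2|\langle y,b_j\rangle|^p\Big)^{1/p}\le\big(\|x\|_\infty^2\kappa^{C_0}\big)^{1/p}.$$
Maximizing over $y$, the right side bounds $\|B\|_F$. By (7), $\varepsilon^*\le2V_4(L)\le16L\|B\|_F$. Hence $x\in\chi^*$ whenever $\|x\|_\infty^2\le(16\kappa)^{-p}\kappa^{-C_0}$.

*Necessity.* Index the columns by strings in $\{1,\dots,c\}^\ell$. Put
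$$j=\Big\lfloor\frac{\ln(\kappa/4)}{2\ln(1/\rho)}\Big\rfloor ,$$
and let $S$ consist of the strings with $j$ twos and $\ell-j$ ones. Then
$$\ln|S|\ge j\ln(\ell/j)=(1+o(1))\,p\ln\kappa .$$
In particular $|S|/\kappa\to\infty$, so $L/|S|=o(\varepsilon)$.

Take $x=|S|^{-1/2}1_S$ and $m=\sqrt L\,x$. The state $(m,I)$ costs at most $L$. All columns indexed by $S$ have the same inner product, of modulus $\rho^j$, with the column indexed by $(1,\dots,1)$. Therefore
$$m^TBm=\|AD_xm\|^2-\frac L{|S|}\ge L\rho^{2j}-\frac L{|S|}\ge(4-o(1))\,\varepsilon .$$
Theorem 2.1 gives $\varepsilon^*\ge(2-o(1))\varepsilon$. So $x\notin\chi^*$, and $\nu^*\le|S|^{-1/2}$. ∎

## 6 Conclusion and open questions

For any matrix with unit columns, $n\to\infty$ and $\|x\|_\infty^2\ln n=o(\varepsilon)$, two mechanisms account for the whole distortion of $AD_s$ to first order: a bias in the signs, and a bounded change in their covariance. This describes the exact good set on such vectors. For real Lean Walsh matrices and perfectly flat vectors, it gives the Gaussian distortion whenever $1\ll\ln n\ll d$.

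Three questions remain. The powers of $K$ in Theorem 2.1 were not optimized, and the true rate of convergence is unknown to us. Theorem 5.2 does not cover the case in which $\kappa$ is a fixed power of $d$. Finally, Lemmas 3.1 and 3.2 apply to arbitrary events, and it would be interesting to extend the formula to the uniform distortion over a subspace or another large set of vectors.
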